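# EFX for Binary Submodular Chores: Two Types, Three Agents, Threshold Costs, and a 3/2-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study envy-freeness up to any item (EFX) for indivisible chores whose costs are submodular with binary marginals. Tao, Wu, Yu and Zhou proved that EFX allocations exist when these costs are cancelable, and that 2-EFX allocations exist without that assumption. We improve both results. We give polynomial-time algorithms for complete, exactly EFX allocations in three settings:

- any number of agents of two binary submodular types, with personal budgets and personal zero-cost chores;
- three agents with arbitrary binary submodular costs;
- any number of agents with personal threshold (nested matroid) costs over common categories.

The first and third settings each strictly contain the binary cancelable instances. For every binary submodular instance, we also compute a 3/2-EFX allocation in polynomial time. Exact existence for the whole binary submodular class remains open.

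## 1 Introduction

An allocation of chores is *envy-free up to any item* (EFX) if no agent envies another once any one chore is removed from her own bundle. The notion was introduced for goods by Caragiannis et al. (2019). For chores it can be unattainable in small instances. It fails for three agents with submodular costs (Christoforidis 2026), and for two types of agents with additive costs (He and Tao 2026).

Costs with *binary marginals* are a natural place to look for positive results. The main existence theorem of Tao et al. (2023) gives EFX allocations when these costs are *cancelable*. Such an agent counts the chores she dislikes, up to a budget. The larger class of *binary submodular* costs, or matroid rank functions, also lets particular chores make other chores free. For this class, Tao et al. obtained 2-EFX and left exact existence open.

### 1.1 Our results

Our first result replaces counting by two arbitrary matroids.

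**Result 1** (Theorem 3.1). Suppose that costs are binary submodular and that, on the chores that cost 1 to everyone, each cost function is a truncation of one of two given binary submodular functions. Then an EFX allocation exists and can be computed in polynomial time.

The cancelable theorem is the case where both functions are $S\mapsto |S|$. Result 1 also covers any instance with two binary submodular cost functions, and any mixture of binary cancelable agents with agents of one binary submodular type.

**Result 2** (Theorem 3.2). For three agents with binary submodular costs, an EFX allocation exists and can be computed in polynomial time.

By the counterexamples above, binary marginals cannot be dropped from either result.

Our next result lets all agents differ. An agent with a *threshold cost* may, in each category of chores, pay $b$ for a tool of grade $b$. The tool does every chore in that category whose difficulty for her is at most $b$. She pays 1 for each remaining chore.

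**Result 3** (Theorem 4.1). If all agents have threshold costs over the same categories, an EFX allocation exists and can be computed in polynomial time from the thresholds. One agent may instead have an arbitrary monotone cost.

Finally, we improve the approximation for the entire class.

**Result 4** (Theorem 5.1). For any number of agents with binary submodular costs, a 3/2-EFX allocation exists and can be computed in polynomial time.

### 1.2 Other Related Work

For goods, EFX allocations exist under binary submodular valuations (Babaioff, Ezra and Feige 2021), and even under all binary-marginal valuations (Bu, Song and Yu 2023).

For chores, the closest subsequent work is by Lin, Wu and Zhou (2026). They treat unequal entitlements for binary additive costs, and obtain ex-ante envy-free lotteries over EFX allocations for binary cancelable costs. Their results stay within the cancelable class. To our knowledge, 2 was still the best factor for binary submodular costs. The factor 2 is also known for additive costs (Garg and Murhekar 2025) and for three subadditive agents (Afshinmehr et al. 2024). Barman, Narayan and Verma (2023) study binary supermodular costs.

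We use several earlier ideas. Lemma 2.4 adapts the bundle swap in the cancelable algorithm of Tao et al., and Phase 2 of Algorithm 2 generalizes the reallocation step in their additive algorithm. Matching agents to bundles they can accept follows Kobayashi, Mahara and Sakamoto (2023). The last phase of Algorithm 3 is the top-trading cycle procedure of Bhaskar, Sricharan and Vaish (2021).

## 2 Preliminaries

There is a set $M$ of $m$ chores and a set $N$ of $n\ge2$ agents. An allocation $\mathbf X=(X_1,\dots,X_n)$ is a partition of $M$, unless another set of chores is specified. We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$.

**Cost Functions.** A function $c$ with $c(\emptyset)=0$ is *binary submodular* if the marginal $c(S+e)-c(S)$ always lies in $\{0,1\}$ and does not increase as $S$ grows. Algorithms access such functions by value queries. With respect to $c$:

- a chore $e$ is *free over* $S$ if $c(S+e)=c(S)$;
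- a set $S$ is *independent* if $c(S)=|S|$, and *dependent* otherwise;
- a *truncation* of $c$ is a function $\min\{\kappa,c\}$, with *budget* $\kappa\in\mathbb Z_{\ge0}\cup\{\infty\}$.

We use the following standard matroid facts (Oxley 2011).

**Proposition 2.1.** *Let $c$ be binary submodular.*

1. *A chore that is free over $S$ is free over every superset of $S$. Hence any number of chores that are free over $S$ can be added to $S$ together at no cost.*
2. *Every dependent set $S$ contains a chore $f$ with $c(S-f)=c(S)$.*
3. *If $K$ is independent and $K+e$ is not, then $K+e$ contains a unique minimal dependent set $Q$, its circuit. We have $e\in Q$, and $K+e-f$ is independent for every $f\in Q$.*

For $\theta:M\to\mathbb Z_{\ge0}$, let
$$\nu_\theta(S)=\min_{b\in\mathbb Z_{\ge0}}\big(b+|\{e\in S:\theta(e)>b\}|\big).\tag{1}$$
This is the rank function of a nested matroid: the maximum number of unit jobs in $S$ that can meet the deadlines $\theta$. In particular, it is binary submodular. Given a partition $\mathcal C$ of $M$ into *categories*, agent $i$ has a *threshold cost* if
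$$c_i(S)=\min\Big\{\kappa_i,\ \sum_{C\in\mathcal C}\nu_{\theta_i}(S\cap C)\Big\}$$
for some thresholds $\theta_i$ and budget $\kappa_i$.

**Fairness.** Let $\alpha\ge1$. Agent $i$ is *$\alpha$-envy-free* if $c_i(X_i)\le\alpha c_i(X_j)$ for all $j$. An allocation is *$\alpha$-EFX* if $c_i(X_i-e)\le\alpha c_i(X_j)$ for all $i,j$ and all $e\in X_i$, including chores of zero marginal cost. We omit $\alpha$ when it is 1.

Our proofs use a stronger property.

**Definition 2.2.** A bundle $X_l$ is *light* if $c_i(X_l-e)\le c_i(X_j)$ for all agents $i,j$ and all $e\in X_l$. An allocation is *$\alpha$-robust* if every agent is $\alpha$-envy-free or holds a light bundle.

A light bundle satisfies the EFX condition whoever holds it. By monotonicity, an $\alpha$-robust allocation is $\alpha$-EFX. For $\alpha=1$, robustness survives truncating the agents' costs, since each defining inequality compares two values of the same function.

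### 2.1 Relationships Between Set Functions

A function $c$ is *cancelable* if $c(S+e)>c(T+e)$ implies $c(S)>c(T)$ whenever $e\notin S\cup T$. The next proposition, proved in Appendix A, shows that Results 1 and 3 each strictly extend the cancelable theorem.

**Proposition 2.3.** *A cancelable cost with binary marginals has the form $\min\{\kappa,|S\cap U|\}$, where $U$ is its set of unit-cost chores. Every such function is a threshold cost, and some threshold costs are not cancelable.*

### 2.2 Chores of Zero Cost

Let $M^+=\{e\in M:c_i(\{e\})=1\text{ for all }i\}$. It is enough to allocate $M^+$ robustly.

**Lemma 2.4.** *For binary submodular costs, an $\alpha$-robust allocation of $M^+$ can be turned into an $\alpha$-robust allocation of $M$ in polynomial time.*

*Proof.* Insert the other chores one at a time. For the next chore $e$, choose an agent $i$ with $c_i(\{e\})=0$.

If $i$ is not $\alpha$-envy-free, her bundle is light. Swap it with a bundle she finds cheapest. She becomes envy-free and the displaced agent holds a light bundle, so the allocation is still $\alpha$-robust.

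Now give $e$ to $i$. Her cost is unchanged, so she remains $\alpha$-envy-free. Enlarging her bundle cannot destroy another agent's $\alpha$-envy-freeness or another bundle's lightness. ∎

## 3 EFX Allocations Exist for Two Types and for Three Agents

**Theorem 3.1.** *Suppose that all costs are binary submodular, and that the restriction of each to $M^+$ is a truncation of one of two binary submodular functions $r_1,r_2$. Then an EFX allocation exists. Given oracles for $r_1,r_2$ and the type of each agent, it can be computed in polynomial time.*

**Theorem 3.2.** *For three agents with binary submodular costs, an EFX allocation exists and can be computed in polynomial time.*

By Lemma 2.4, and because truncation preserves robustness, it suffices to allocate $M^+$ robustly when each agent of type $t\in\{1,\dots,q\}$ has cost $r_t$. Here $q=2$ for Theorem 3.1 and $q=n=3$ for Theorem 3.2.

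Both proofs start from Algorithm 1. It maintains disjoint *cores* $B_1,\dots,B_n$, not yet assigned to agents, and a *pool* $P$ of the remaining chores of $M^+$. It also maintains *levels* $\ell_1,\dots,\ell_q$ with
$$r_t(B_j)\ge\ell_t\qquad\text{for all }t,j.\tag{2}$$
A set $S$ is *tight for $t$* if $r_t(S)=\ell_t$. The algorithm raises the lowest level until a matching obstruction stops it. We then use that obstruction to place the pool.

> **Algorithm 1: Building the cores**
>
> Start with empty cores and all levels 0. Repeat the following round.
>
> 1. Choose a type $k$ of minimum level, and let $w=\ell_k$.
> 2. Apply these rules until neither applies.
>    - *Trim.* If moving a chore from a core to the pool preserves (2), move it.
>    - *Exchange.* Suppose that $r_k(B_j)=w<|B_j|$, and that some $g\in P$ has $r_t(B_j+g)>\ell_t$ for every $t$. Choose $f\in B_j$ with $r_k(B_j-f)=w$, and replace $B_j$ by $B_j+g-f$.
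> 3. Form a bipartite graph between the cores tight for $k$ and the pool, joining $B_j$ to $g$ when $r_k(B_j+g)=w+1$. Compute a maximum matching.
> 4. If the matching covers all these cores, add to each its matched chore and set $\ell_k=w+1$. Otherwise stop.

**Lemma 3.3.** *Algorithm 1 maintains (2) and stops in polynomial time. When it stops, every level is $w$ or $w+1$.*

*Proof.* Trim and Step 4 preserve (2) by definition. In Exchange, $f$ exists by Proposition 2.1(2). Removing it from $B_j+g$ lowers each $r_t$ by at most 1, so (2) is preserved. Since $f$ is free over $B_j-f$ for $r_k$, we also have
$$r_k(B_j+g-f)=r_k(B_j+g)=w+1.$$
Thus both rules strictly decrease the integer $\sum_j(2|B_j|-r_k(B_j))$, which lies in $[0,2m]$. Each round therefore applies at most $2m$ rules.

By (2), no level exceeds $m$, so there are at most $qm+1$ rounds. Only a minimum level is ever raised, so levels differ by at most 1. ∎

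From now on, $k$, $w$ and adjacency refer to the last round. We identify each core with its index. Fix an unmatched core that is tight for $k$, and let $J$ consist of it and all cores reachable from it by alternating paths. Let $G$ be the set of chores adjacent to $J$, and put
$$F=P\setminus G,\qquad D=\{j\in J:|B_j|>w\}.$$

**Lemma 3.4.** *The following statements hold.*

1. *Each core has at most $w+1$ chores or is tight for two types. Each core in $D$ is tight for a type other than $k$.*
2. *For every $j_0\in J$, the set $B_{j_0}\cup F$ is tight for $k$, and there is a perfect matching between $J-j_0$ and $G$.*
3. *If $j\in D$ is adjacent to $g$, then $B_j+g$ is tight for a type other than $k$.*

*Proof.* For Property 1, consider a core $B$. Since Trim does not apply, every $f\in B$ has a type $t$ with $r_t(B-f)<\ell_t=r_t(B)$. In particular, a nonempty core is tight for some type.

Suppose that $B$ is tight for $t$ and $|B|>\ell_t$. Some $f\in B$ then has $r_t(B-f)=r_t(B)$, and the type associated with this $f$ is a second tight type. This applies when $|B|>w+1$. It also applies, with $t=k$, to the cores in $D$.

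For Property 2, no chore of $F$ is adjacent to $j_0$. Each is therefore free over $B_{j_0}$ for $r_k$. Since the matching is maximum, it pairs $G$ with the cores of $J$ other than the fixed unmatched core. Switching along an alternating path from that core to $j_0$ gives the required matching.

For Property 3, Exchange does not apply, so $r_t(B_j+g)=\ell_t$ for some $t$. Adjacency rules out $t=k$. ∎

We now enlarge the cores into a partition of $M^+$. Call a bundle *suitable* for an agent if it is light or is one of her cheapest bundles. An assignment of suitable bundles is robust. Every final bundle contains a core, so (2) gives two tests:

- a bundle with at most $w+1$ chores is suitable for everyone;
- a bundle tight for $t$ is suitable for type $t$.

*Proof of Theorem 3.1.* Let $n_t$ be the number of agents of type $t$. We may assume $n_1,n_2\ge1$, since a single type can be split into two identical types. Rename the types so that $k=2$.

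Choose $j_0\in J$, taking $j_0\in D$ if $D\ne\emptyset$, and match $J-j_0$ to $G$. Add the matched chore to every core in $J\setminus(D\cup\{j_0\})$, which then has $w+1$ chores. Leave the cores outside $J$ unchanged. By Lemma 3.4(1), all these bundles are suitable for both types.

Let $G'$ be the set of chores matched to $D-j_0$. It remains to place $F\cup G'$ in the cores of $D\cup\{j_0\}$ and assign those cores to distinct agents. The other bundles can then be assigned arbitrarily.

*Case 1: $|D|\le n_1$.* Give $B_{j_0}\cup F$ to an agent of type 2. Add its matched chore to each core in $D-j_0$. By Lemma 3.4(3), these bundles are tight for type 1, and there are enough agents of that type to take them.

*Case 2: $|D|>n_1$.* For $g\in G'$, let $D(g)$ be the set of its neighbors in $D$. Since $1\le n_1\le|D|-1$,
$$\binom{|D|}{n_1}\ge|D|>|G'|.$$
Hence some $T\subseteq D$ of size $|D|-n_1$ differs from every $D(g)$. Note that $1\le|T|\le n_2$. Assign the cores in $T$ to agents of type 2, and the $n_1$ cores in $D\setminus T$ to the agents of type 1. By Lemma 3.4(1), all these cores are tight for both types.

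Consider $g\in G'$. If some $j$ lies in $T\setminus D(g)$, then $g$ is free over $B_j$ for type 2. Otherwise some $j$ lies in $D(g)\setminus T$, and $g$ is free over $B_j$ for type 1 by Lemma 3.4(3). In either case, give $g$ to the holder of $B_j$. Finally, give $F$ to the holder of any core in $T$.

Each added chore is free over its recipient's core. By Proposition 2.1(1), all these bundles remain tight for their holders.

To find $T$, it suffices to examine $|D|$ distinct sets of the required size, such as the cyclic intervals in an ordering of $D$. The construction therefore takes polynomial time. ∎

For three agents we use a small matching observation.

**Lemma 3.5.** *Let $(A,A',A'')$ be a partition for three agents. Suppose that $A$ is suitable for $x$, that $A'$ is suitable for $y\ne x$, and that $A''$ is suitable for at least two agents. Then the bundles can be assigned robustly.*

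*Proof.* Let $z$ be the third agent. If $A''$ is suitable for $z$, we are done. Otherwise $A''$ is suitable for both $x$ and $y$, and a cheapest bundle for $z$ is $A$ or $A'$. Give that bundle to $z$, and give $A''$ to the displaced agent. ∎

*Proof of Theorem 3.2.* By Lemma 3.4, an unchanged core is suitable for at least two agents, and $B_j\cup F$ is suitable for $k$ whenever $j\in J$. If $j\in J$ is adjacent to $g$, then $B_j+g$ is suitable for an agent other than $k$. If moreover $j\notin D$, it is suitable for everyone.

*Case 1: $|J|\le2$.* Add $F$ to one core in $J$, and add the chore of $G$, if there is one, to the other. The cores outside $J$ are unchanged, and Lemma 3.5 applies.

*Case 2: $|J|=3$ and $D\ne J$.* Choose $j\in J\setminus D$ and $j_0\ne j$. Add $F$ to $B_{j_0}$ and match $G$ to the other two cores. The bundle containing $B_j$ is suitable for everyone, and Lemma 3.5 applies.

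In the remaining cases $D=J=\{1,2,3\}$. Write $G=\{g,g'\}$.

*Case 3: some core and some chore of $G$ are not adjacent.* Say these are $B_1$ and $g'$. Then $B_1\cup F\cup\{g'\}$ is tight for $k$. By Lemma 3.4(2), $g$ is adjacent to another core, and we add it there. The third core is unchanged, and Lemma 3.5 applies.

*Case 4: both chores are adjacent to all three cores.* For each $j$, choose agents $t_j,t'_j\ne k$ for whom $B_j+g$ and $B_j+g'$, respectively, are tight.

If $t_j=t'_j$ for some $j$, then both chores are free over $B_j$ for that agent, and $B_j+g+g'$ is tight for her. Add $F$ to a second core, leave the third unchanged, and apply Lemma 3.5.

Otherwise $t_j\ne t'_j$ for every $j$. There are only two agents other than $k$, so we may renumber the cores to have $t_1=t_2$. Then $t_1,t'_2,k$ are distinct. Give them $B_1+g$, $B_2+g'$ and $B_3\cup F$, respectively. Each bundle is tight for its holder. ∎

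## 4 EFX Allocations Exist for Threshold Costs

We now allow every agent to have a different cost function.

**Theorem 4.1.** *Suppose that at least $n-1$ agents have threshold costs over the same categories, and that the remaining agent, if any, has a monotone cost. Then an EFX allocation exists. Given the categories, the thresholds and an oracle for the remaining agent, it can be computed in polynomial time.*

Assume first that all agents have threshold costs. Since truncation preserves robustness, we ignore the budgets. Let $\theta(e)=\min_i\theta_i(e)$, and choose an agent attaining this minimum as the *owner* of $e$. We need two properties of (1).

**Proposition 4.2.**

1. *A set is independent for $\nu_\theta$ if and only if its $p$-th smallest threshold is at least $p$ for every $p$. Such a set is independent for every $\nu_{\theta_i}$.*
2. *Let $\beta_i(S)$ be the largest minimizer in (1) for $\nu_{\theta_i}(S)$. A chore $e\notin S$ is free over $S$ for $\nu_{\theta_i}$ if and only if $\theta_i(e)\le\beta_i(S)$.*

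*Proof.* Independence says that at most $b$ chores have threshold at most $b$, for every $b$. This is the stated condition, and raising thresholds preserves it. For Property 2, adding $e$ increases by 1 exactly those terms of (1) with $b<\theta_i(e)$. ∎

Each bundle will consist of a core $B_i$, independent for all agents, and a set $Z_i$ of *attached* chores that cost its holder nothing more. A superscript $C$ denotes the part in category $C$.

> **Algorithm 2: An EFX allocation for threshold costs**
>
> *Phase 1.* For each category $C$:
>
> 1. Choose an integer $\rho\ge0$ minimizing $n\rho+|\{e\in C:\theta(e)>\rho\}|$. Let $L=\{e\in C:\theta(e)\le\rho\}$.
> 2. Deal the $n\rho$ chores of $L$ with largest thresholds cyclically, in nonincreasing order of $\theta$, into *kernels* $K_1^C,\dots,K_n^C$.
> 3. While possible, choose $e\in L$ outside the kernels, with owner $i$, such that the $\nu_\theta$-circuit of $K_i^C+e$ contains a chore $f$ not owned by $i$. Replace $K_i^C$ by $K_i^C+e-f$.
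> 4. Let $Z_i^C$ be the chores of $L$ that are outside the kernels and owned by $i$.
> 5. Deal $C\setminus L$ cyclically, in nondecreasing order of $\theta$, into $R_1^C,\dots,R_n^C$. Resume this cycle where Step 5 stopped in the previous category.
>
> Give agent $i$ the bundle $B_i\cup Z_i$, where $B_i=\bigcup_C(K_i^C\cup R_i^C)$. Let $w=\min_i|B_i|$.
>
> *Phase 2.* While some agent $i$ with $|B_i|=w+1$ and $Z_i\ne\emptyset$ envies an agent $j$:
>
> 6. In each category $C$ where some chore of $Z_i^C$ is not free over $B_j^C$ for $i$, exchange the kernels $K_i^C$ and $K_j^C$.
> 7. Give $i$ the resulting core of $j$, with $Z_i\cup Z_j$ attached. Give $j$ the resulting core of $i$, with nothing attached. Reindex the parts by their new holders.

**Lemma 4.3.** *Phase 1 takes polynomial time and has the following properties.*

1. *The kernels of a category have equal size, and $K_l^C\cup R_j^C$ is independent for every agent, for all $l,j$.*
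2. *Every core has $w$ or $w+1$ chores.*
3. *Every chore of $Z_i^C$ is free over $K_i^C$ for agent $i$.*

*Proof.* Fix $C$. The choice of $\rho$ gives
$$|\{e\in C:b<\theta(e)\le\rho\}|\ge n(\rho-b)\qquad(0\le b\le\rho),\tag{3}$$
$$|\{e\in C:\rho<\theta(e)\le b\}|\le n(b-\rho)\qquad(b\ge\rho).\tag{4}$$

By (3), Step 2 has enough chores, and the $p$-th chore dealt to a kernel has threshold at least $\rho-p+1$. So every kernel is a $\nu_\theta$-independent subset of $L$ of size $\rho$.

Any $\rho+1$ chores of $L$ are dependent, so the circuit in Step 3 exists. By Proposition 2.1(3), each replacement keeps the kernel independent. It also increases the number of chores lying in their owner's kernel. Step 3 thus makes at most $|C|$ replacements.

When it ends, the circuit of $K_i^C+e$ for $e\in Z_i^C$ consists of chores owned by $i$. On this circuit $\theta=\theta_i$, so it is dependent for $i$. Since $K_i^C$ is independent for $i$, Property 3 follows.

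The $p$-th chore dealt to $R_j^C$ has position greater than $n(p-1)$ in the order on $C\setminus L$. By (4), its threshold is at least $\rho+p$. Proposition 4.2(1) now gives Property 1. Property 2 holds because Step 5 follows a single cycle across all categories. ∎

**Lemma 4.4.** *Phase 2 stops after at most $n$ iterations with a robust allocation.*

*Proof.* By Lemma 4.3(1), exchanging kernels preserves the size and independence of the cores. Every bundle therefore always costs at least $w$ to every agent. We maintain two further invariants, both true after Phase 1:

- each agent's cost equals the size of her core;
- if $|B_i|=w+1$, then every chore of $Z_i^C$ is free over $K_i^C$ for $i$.

Consider an iteration. Since $i$ envies $j$, we have $c_i(X_j)=|B_j|=w$. Costs add across categories, so every chore of $Z_j^C$ is free over $B_j^C$ for $i$.

If Step 6 makes no exchange in $C$, all chores of $Z_i^C\cup Z_j^C$ are free over $B_j^C$ for $i$. Otherwise, some $e\in Z_i^C$ is free over $K_i^C$ but not over $B_j^C$. By Proposition 4.2(2), before the exchange every $f\in Z_j^C$ satisfies
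$$\theta_i(f)\le\beta_i(B_j^C)<\theta_i(e)\le\beta_i(K_i^C).$$
So all chores of $Z_i^C\cup Z_j^C$ are free for $i$ over the kernel that moves into the core of $j$.

After Step 7, agent $i$ has a core of size $w$ and cost $w$. Agent $j$ has a core of size $w+1$ with nothing attached. Both invariants are preserved. The number of cores of size $w+1$ with attached chores has decreased by one, which bounds the number of iterations.

At termination, an agent with a core of size $w$ is envy-free. A core with nothing attached is light. Every other agent is envy-free by the stopping condition. ∎

*Proof of Theorem 4.1.* If all costs are threshold costs, apply Lemmas 4.3 and 4.4.

Otherwise, replace the exceptional agent by a placeholder whose thresholds are the pointwise minimum of the others'. Choose all owners among the other agents. The placeholder has nothing attached after Phase 1. She therefore never acts as $i$ in Phase 2, and she receives no attached chores as $j$. Her final bundle is a bare core, and so is light.

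Let the exceptional agent swap this bundle for one she finds cheapest. She is envy-free, and the displaced agent, if any, satisfies the EFX condition. ∎

## 5 General Submodular Cost Functions with Binary Marginals

We do not settle exact EFX for four or more agents with arbitrary binary submodular costs. We prove the following guarantee for the whole class.

**Theorem 5.1.** *For any number of agents with binary submodular costs, a 3/2-EFX allocation can be computed in polynomial time. In this allocation, each agent satisfies the exact EFX condition or is 3/2-envy-free.*

By Lemma 2.4, it suffices to find a 3/2-robust allocation of $M^+$. If $|M^+|\le2n$, split $M^+$ into bundles whose sizes differ by at most 1. Either all sizes are at most 1, or all lie in $\{1,2\}$. In both cases every bundle is light. Assume from now on that $|M^+|>2n$.

We try to build $n$ disjoint pairs, each of cost 2 to every agent. If this succeeds, envy of one unit is within the factor 3/2. If it fails, we find a single chore $a$ over which every unused chore is free for some agent. Each agent can then take her whole share of the unused chores at an extra cost of at most 1.

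> **Algorithm 3: A 3/2-robust allocation of $M^+$**
>
> *Phase 1.* Choose disjoint pairs $B_1,\dots,B_n\subseteq M^+$. The pool $P$ always consists of the other chores of $M^+$. For $k=1,\dots,n$, while some pair $\{a,y\}$ costs 1 to agent $k$:
>
> 1. If some $g\in P$ has $c_i(\{a,g\})=2$ for all $i\le k$, replace the pair by $\{a,g\}$.
> 2. Otherwise, give $\{a,y\}$ to $k$ and one remaining pair to each other agent. Give each $g\in P$ to an agent $i\le k$ with $c_i(\{a,g\})=1$. Return this allocation.
>
> *Phase 2.* Give one pair to each agent. While $P\ne\emptyset$:
>
> 3. If nobody is envy-free, let each agent point to the holder of a bundle she finds cheapest. Choose a cycle, and give each agent on it the bundle she points to.
> 4. Give a chore of $P$ to an envy-free agent.

While agent $k$ is being processed, every pair costs 2 to every agent $i<k$. This holds when the loop for $i$ ends, and Step 1 preserves it.

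**Lemma 5.2.** *An allocation returned in Step 2 is 3/2-robust.*

*Proof.* Every nonempty subset of $M^+$ costs at least 1 to everyone. Since Step 1 fails, each $g\in P$ has a recipient as described, and $g$ is free over $\{a\}$ for that recipient.

For agent $k$, every chore in her bundle is free over $\{a\}$. Her cost is 1, so she is envy-free.

Consider an agent $i<k$ holding the pair $B$. All her other chores are free over $\{a\}$, and hence over $B+a$. Therefore
$$c_i(X_i)\le c_i(X_i+a)=c_i(B+a)\le3.$$
Every bundle contains a pair that costs her 2, so she is 3/2-envy-free.

An agent $i>k$ holds only a pair. It is light, because every bundle costs at least 1 to everyone. ∎

**Lemma 5.3.** *If Phase 2 is reached, it produces an allocation in which every agent is 3/2-envy-free.*

*Proof.* Initially every bundle costs 2 to everyone. We maintain
$$c_i(X_i)\le\min_jc_i(X_j)+1\qquad\text{for all }i.$$
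Step 3 leaves the collection of bundles unchanged and makes the agents on the cycle envy-free. Step 4 raises an envy-free agent's cost by at most 1 and lowers no agent's minimum. Both steps preserve the invariant. Each minimum is at least 2, so the lemma follows. ∎

*Proof of Theorem 5.1.* Each execution of Step 1 reduces the number of pairs that cost 1 to the current agent. Phase 1 thus makes at most $n^2$ replacements, and Phase 2 has at most $m$ iterations. Lemmas 5.2 and 5.3 give a 3/2-robust allocation of $M^+$, and Lemma 2.4 completes it. ∎

## A Missing Proof in Section 2

*Proof of Proposition 2.3.* Let $c$ be cancelable with binary marginals. For $e\notin S\cup T$, the contrapositive of cancelability reads
$$c(S)\le c(T)\ \Longrightarrow\ c(S+e)\le c(T+e).\tag{5}$$
Taking $S=T+f$ shows that a chore free over $T$ stays free as $T$ grows. Thus $c$ is submodular, as Tao et al. observed, and $c(S)=c(S\cap U)$.

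For $e,f\in U$, apply (5) repeatedly in both directions, starting from $c(\{e\})=c(\{f\})$. This gives $c(A+e)=c(A+f)$ for every $A$ avoiding $e$ and $f$. So the cost of a subset of $U$ depends only on its size. Its successive marginals are binary and nonincreasing, which yields $c(S)=\min\{\kappa,|S\cap U|\}$.

This is a threshold cost with one category, threshold $m$ on $U$, threshold 0 elsewhere, and budget $\kappa$.

Finally, take one category $\{x,y,z\}$ with thresholds $1,1,2$ and no budget. Then $c(\{y\})=c(\{z\})=1$, but $c(\{x,z\})=2>1=c(\{x,y\})$. This threshold cost is not cancelable. ∎
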